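# Limits on Estimating Substitution Rates from Read Sets with Unequal, Unknown Error Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the substitution rate between two genomes of length $G$ from $N$ noisy reads of length $L$ of each. If both read sets have the same error rate and the source genome has a biased nucleotide composition, an estimator of Rathore and Kashyap attains error $O(G^{-1/2})$ with $G$ reads. We determine the minimax error, over the same genomes and for $(\ln G)^4\le L\le G^{o(1)}$, when the two error rates are unknown and may differ. With $N=G^a$ reads it is $G^{-o(1)}$ for $a\le2$ and $G^{1-a/2+o(1)}$ for $2\le a\le3$, so about $G^3$ reads are needed to recover the accuracy $G^{-1/2}$. At coverage between $24\ln L$ and $L/\ln G$ it is $\Theta(\ln G/L)$. For the sequencing error rate itself, the minimax error over all genomes stays at $\Theta(\ln G/L)$ from coverage $24\ln L$ up to coverage $G^{1-\epsilon}$.

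## I. Introduction

A letter in a sequencing read can differ from the source genome because of a mutation or because of a sequencing error. In the i.i.d. substitution model the two have the same effect on a single read. An estimator of the mutation rate $p$ must therefore cancel the sequencing error rate $s$, be given it, or learn it from the reads. This paper measures the cost of the last option.

Alignment-free estimators of $p$ from $k$-mer data were developed for genomes without repeats in [2], [3] and for repetitive genomes in [4], [5]. Rathore and Kashyap [1] treat an arbitrary source genome observed only through noisy reads. Their large-$k$ estimator must be given $s$, which they point out as a limitation. Their $1$-mer estimator cancels $s$, and has error $O(G^{-1/2}+N^{-1/2})$ when the frequency of a nucleotide is bounded away from $1/4$. The cancellation needs both read sets to have the same error rate. Separate sequencing runs need not have this property, and Skmer [6], for example, fits an error rate to each sample. To our knowledge, no minimax bounds were known for learning $s$ from shotgun reads, or for estimating $p$ when the two error rates differ.

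Table I shows how far the guarantee of [1] extends to that setting. Every entry is both an upper bound and a lower bound on all estimators. The lower bounds use a difference between the two error rates only of the same order as the error they force.

**Table I.** Minimax error for $p$ with unknown, possibly unequal error rates, for genomes of biased composition and $(\ln G)^4\le L\le G^{o(1)}$. Here $c=NL/G$.

| Number of reads | Minimax error |
|---|---|
| $N^2L/G\to0$ | $\Theta(1)$ |
| $N^2L/G\to\infty$ and $c\le G^{-\epsilon}$ | $\Theta(\sqrt{\ln G/L})$ |
| $24\ln L\le c\le L/\ln G$ | $\Theta(\ln G/L)$ |
| $N=G^a$, $a\le2$ | $G^{-o(1)}$ |
| $N=G^a$, $2\le a\le3$ | $G^{1-a/2+o(1)}$ |
| $N=G^a$, $a\ge3$ | $G^{-1/2+o(1)}$ |

The closest theoretical work is on noisy population recovery [7]–[9], where Lovett and Zhang [10] gave a quasi-polynomial algorithm for unknown noise. Our high-coverage estimator borrows partial identification from [7] and a nearest-neighbour filter from [8], [9]. Taking the largest noise level compatible with positivity is an idea of Lindsay [11]. The lower bounds use the truncated second-moment method [12], moment-matching priors as in [13], Lindeberg's replacement method, and Eulerian circuits in de Bruijn graphs [14]. Their main new ingredients are two constructions of strings whose integer substring counts imitate a small amount of extra sequencing noise.

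Section II states the problem and the main theorem. Section III defines the estimators and Section IV analyzes them. Section V proves the lower bounds, and Section VI lists what remains open.

## II. Notation and Preliminaries

Strings are circular, over $\Sigma=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$. A *window* of a string $x$ of length $G$ is a substring $x^u=x[u:u+L-1]$. We write $\mathcal K$ for the set of distinct windows, $f_v$ for the number of occurrences of a word $v$ in $x$, and $d_H$ for Hamming distance.

The substitution process of rate $t$ independently replaces each letter, with probability $t$, by a uniformly chosen different letter. Put $\sigma(t)=1-4t/3$. Processes of rates $t$ and $t'$ compose to one of rate $t\oplus t'$, where $\sigma(t\oplus t')=\sigma(t)\sigma(t')$. A *read* with error rate $s$ is a uniformly random window passed through the process of rate $s$. Reads are independent given the string, and their positions are not observed. The *coverage* of $N$ reads is $c=NL/G$.

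Throughout, $G\to\infty$ and
$$(\ln G)^4\le L\le G^{o(1)}.\tag{1}$$
"With high probability" (w.h.p.) means with probability $1-o(1)$. The symbol $C$ denotes constants that may change from line to line. They never depend on the small constants $\zeta$ and $\eta$, which are chosen last and in that order.

### A. Problem Statement

The source string $x$ is fixed and unknown, and $y$ is obtained from it by the process of rate $p$. We observe $N$ reads of $x$ with error rate $s$ and $N$ reads of $y$ with error rate $s'$. The rates $p,s,s'\in[0,1/2]$ are unknown, and $G$ is known. The model of [1] has $s=s'$.

Fix $\gamma\in(0,1/2]$. Let $\mathcal E_p$ be the infimum of the $\varepsilon$ for which some estimator satisfies $\Pr(|\hat p-p|\le\varepsilon)\ge3/4$ for all rates and all $x$ with
$$|f_{\mathrm A}/G-1/4|\ge\gamma.\tag{2}$$
Define $\mathcal E_s$ in the same way for estimating $s$ from the reads of $x$, over *all* strings $x$. Lower bounds on $\mathcal E_s$ also apply in the model of [1], since at $p=0$ the reads of $y$ only double $N$.

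**Theorem 1.** *Assume (1) and fix $\epsilon>0$. Each of $\mathcal E_p$ and $\mathcal E_s$ is*

- *(a) $\Theta(1)$ if $N^2L/G\to0$;*
- *(b) $\Theta(\sqrt{\ln G/L})$ if $N^2L/G\to\infty$ and $c\le G^{-\epsilon}$;*
- *(c) $\Theta(\ln G/L)$ if $24\ln L\le c\le L/\ln G$.*

*Moreover:*

- *(d) $\mathcal E_s=\Theta(\ln G/L)$ whenever $24\ln L\le c\le G^{1-\epsilon}$.*
- *(e) If $N=G^{a+o(1)}$ for a fixed $a>0$, then $\mathcal E_p=G^{-\beta(a)+o(1)}$, where*
$$\beta(a)=\min\{1/2,\ \max\{0,\ a/2-1\}\}.$$
*The same holds for $\mathcal E_s$ when $a<3$.*

### B. Basic Inequalities

Besides Hoeffding's inequality [15], we use four standard facts.

*1) Comparing two letters.* If $r$ is a noisy copy of a letter $\alpha$, $s\le1/2$ and $\alpha'\ne\alpha$, then
$$\mathbb E\,2^{\mathbf 1[r=\alpha']-\mathbf 1[r=\alpha]}=\tfrac12+\tfrac56s\le\rho:=\tfrac{11}{12}.\tag{3}$$
Hence a noisy copy of a word $v$ is at least as close to $v'$ as to $v$ with probability at most $\rho^{d_H(v,v')}$.

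*2) Sparse windows.* Suppose $L$ sites are marked independently, each with probability at most $C\eta\ln G/L$. Given $\zeta>0$, Chernoff's bound shows that for small enough $\eta$,
$$\Pr(\text{at least }\zeta\ln G\text{ sites are marked})\le(eC\eta/\zeta)^{\zeta\ln G}\le G^{-3}.\tag{4}$$

*3) Two hypotheses.* Suppose two hypotheses, possibly with random source strings, have values of the parameter that differ by $\Delta$. If the laws of the data have total variation distance $d_{TV}<1/2$, the minimax error is at least $\Delta/2$.

*4) Second moments.* Let $0\le Z\le dP/dQ$ and $\xi\le1$. By Cauchy–Schwarz,
$$\mathbb E_QZ\ge1-\xi\ \text{ and }\ \mathbb E_QZ^2\le1+\xi\quad\Longrightarrow\quad d_{TV}(P,Q)\le2\sqrt\xi.\tag{5}$$
In particular, $\chi^2(P\|Q)=o(1/N)$ implies $d_{TV}(P^{\otimes N},Q^{\otimes N})\to0$.

## III. Estimators with No Knowledge of the Error Rates

Let $h_{\mathrm A}$ and $h'_{\mathrm A}$ count the letter $\mathrm A$ in the two read sets. Given estimates of the two error rates, put
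$$\hat p=\frac34\left(1-\frac{\sigma(\hat s)}{\sigma(\hat s')}\cdot\frac{4h'_{\mathrm A}-NL}{4h_{\mathrm A}-NL}\right).\tag{6}$$
For $\hat s=\hat s'$ this is the $1$-mer estimator of [1]. We give three estimators of the error rate of a single read set. Each is clipped to $[0,1/2]$ and set to $0$ if undefined.

### A. Low Coverage: the Closest Pair

Let $\ell=\lfloor L/2\rfloor$. Let $D$ be the minimum of $d_H/\ell$ over pairs of length-$\ell$ substrings of two different reads. Define $\hat s_1\in[0,1/2]$ by
$$\tfrac34\bigl(1-\sigma(\hat s_1)^2\bigr)=\min\{D,2/3\}.$$

### B. Moderate Coverage: the Cheapest Layout

A *layout* $u\in\mathbb Z_G^N$ assigns starting positions to the reads $r_1,\dots,r_N$. Let $n_j(u)$ be the number of reads it places over position $j$. Call $u$ *admissible* if $\sum_j\rho^{n_j(u)/2}\le N$. This excludes layouts with many shallow columns, in which errors could be absorbed into the genome. Put
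$$\hat s_2=\frac1{NL}\ \min_{u\text{ admissible}}\ \min_{z\in\Sigma^G}\ \sum_{i=1}^Nd_H(r_i,z^{u_i}).$$

### C. Very High Coverage: the Largest Feasible Rate

Assume $G^2\le N\le G^4$, discarding any further reads. Put
$$m=\lceil24\ln G\rceil,\qquad d=\left\lfloor\frac{2\ln G}{\ln\ln G}\right\rfloor,\qquad\tau=\frac{2^{d+1}(\ln G)^2}{\sqrt N}.$$
Let $R=O(\ln^2G)$ be the least integer with $N^m\rho^R\le1/N$.

From the first half of the reads, form the dictionary $\mathcal D$ of the letterwise plurality words of all sets of $m$ reads. Thus $|\mathcal D|\le N^m$. For $w\in\mathcal D$ and a set $I$ of at most $d+1$ coordinates, call $v\in\mathcal D$ *far* if it differs from $w$ in at least $R$ coordinates outside $I$. Let $E_{w,I}$ be the event that, outside $I$, a read $r$ is strictly closer to $w$ than to every far word. For $J\subseteq I$ and $\alpha\in\Sigma^J$, put
$$M_t(w,I,J,\alpha)=\mathbb E\Bigl[\mathbf 1_{E_{w,I}}\prod_{j\in J}\bigl(\mathbf 1[r_j=\alpha_j]-t/3\bigr)\Bigr],$$
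where $r_j$ is the $j$-th letter of a fresh read. Let $\widehat M_t$ be the corresponding average over the second half of the reads. Define $\hat s_3$ as the largest $t\in[0,1/2]$ for which all the $\widehat M_t$ are at least $-\tau$.

## IV. Performance Analysis

**Theorem 2.** *Assume (1). The following hold w.h.p., uniformly over all strings $x$ and all $s\in[0,1/2]$.*

- *(a) If $N^2L/G\to\infty$ and $N\le G$, then $|\hat s_1-s|=O(\sqrt{\ln G/L})$.*
- *(b) If $c\ge24\ln L$, then $|\hat s_2-s|=O(\ln G/L)$.*
- *(c) If $G^2\le N\le G^4$, then $|\hat s_3-s|\le G^{1+o(1)}/\sqrt N$.*

Since the theorem covers all strings, it also applies to the reads of $y$, conditionally on $y$. Put $\phi=f_{\mathrm A}/G-1/4$. The variables $h_{\mathrm A}/(NL)-1/4$ and $h'_{\mathrm A}/(NL)-1/4$ have means $\sigma(s)\phi$ and $\sigma(s')\sigma(p)\phi$, and variances at most $1/N+1/G$. Also $\sigma\ge1/3$ on $[0,1/2]$. Under (2), Chebyshev's inequality therefore shows that with probability at least $0.9$ the estimator (6) satisfies
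$$|\hat p-p|=O\bigl(|\hat s-s|+|\hat s'-s'|+N^{-1/2}+G^{-1/2}\bigr).\tag{7}$$

### A. Proof of Theorem 2(a)

Condition on the positions of the reads. Letters of two different reads disagree with probability $\mu=\frac34(1-\sigma(s)^2)$ if the underlying letters agree, and with larger probability otherwise. By Hoeffding's inequality, w.h.p. each of the at most $(NL)^2$ normalized distances is within $O(\sqrt{\ln G/L})$ of its mean.

Divide the circle into $O(G/L)$ arcs of length at most $\ell$. By the birthday bound, w.h.p. two reads start in the same arc. They share $\ell$ positions, so one of the means equals $\mu$. Hence $|D-\mu|=O(\sqrt{\ln G/L})$. Finally, $d\mu/ds=2\sigma(s)\ge2/3$. ∎

### B. Proof of Theorem 2(b)

Let $W$ be the number of sequencing errors. Then w.h.p. $|W/(NL)-s|\le\ln G/L$. For the true layout,
$$\mathbb E\sum_j\rho^{n_j/2}=G\Bigl(1-(1-\sqrt\rho)\frac LG\Bigr)^N\le Ge^{-c/24}\le\frac GL=\frac Nc.$$
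So it is admissible with probability at least $1-1/c$, and then the minimum cost is at most $W$.

Now condition on the true positions and fix any admissible layout $u$. Let $\Gamma_u=W-\min_z\sum_id_H(r_i,z^{u_i})$. The layout sorts the read letters into independent columns. Column $j$ contributes to $\Gamma_u$ the amount
$$\Gamma_{u,j}=\max_{\alpha\in\Sigma}\ \sum_{r\text{ in column }j}\bigl(\mathbf 1[r=\alpha]-\mathbf 1[r\text{ is error-free}]\bigr).$$
Let $n_{j,\alpha}$ be the number of letters in the column whose true value is $\alpha$. At most one $\alpha$ has $n_{j,\alpha}>n_j/2$, so (3) gives
$$\mathbb E\,2^{\Gamma_{u,j}}\le\sum_\alpha\rho^{n_j-n_{j,\alpha}}\le1+3\rho^{n_j/2}.$$
Thus $\mathbb E\,2^{\Gamma_u}\le e^{3N}$. There are at most $G^N$ layouts, so the probability that some admissible layout has $\Gamma_u\ge2N\log_2G$ is at most $(e^3/G)^N$. The minimum cost therefore lies w.h.p. in $[W-2N\log_2G,\ W]$. ∎

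### C. Proof of Theorem 2(c)

We first find a coordinate at which the windows have no local variation.

**Lemma 1.** *For large $G$ there are $w\in\mathcal K$, a set $S$ of at most $d$ coordinates, and $i\notin S$ such that every $v\in\mathcal K$ with $v_S=w_S$ and $d_H(v,w)\le R$ has $v_i=w_i$.*

*Proof.* Put $K=\sqrt{\ln G}$ and
$$\Phi(w,S)=\sum_{v\in\mathcal K:\ v_S=w_S}e^{-d_H(v,w)/R}\in[1,G].$$
Choose $w\in\mathcal K$ and $S$ to minimize $K^{|S|}\Phi(w,S)$. Comparison with $S=\emptyset$ gives $K^{|S|}\le G$, so $|S|\le d$. Let $\pi$ be the probability distribution proportional to the terms of $\Phi(w,S)$.

Suppose the conclusion fails for a coordinate $i\notin S$, with witness $w'$. Minimality and the triangle inequality give
$$\Phi(w,S)\le K\Phi(w',S\cup\{i\})\le eK\,\Phi(w,S)\,\pi(v_i\ne w_i).$$
If it fails for every $i\notin S$, then $\mathbb E_\pi d_H(v,w)\ge(L-d)/(eK)$. The entropy of $\pi$ equals $\mathbb E_\pi d_H(v,w)/R+\ln\Phi(w,S)$ and is at most $\ln G$. Hence $L\le d+eKR\ln G=O(\ln^{3.5}G)$, contradicting (1). ∎

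W.h.p. every position starts at least $m$ reads of the first half. By (3), the plurality word of the first $m$ of them is wrong with probability at most $3L\rho^m\le3LG^{-2}$. So w.h.p. $\mathcal K\subseteq\mathcal D$. Fix such a dictionary.

There are $e^{O(\ln^2G)}$ events of the form $E_{w,I}\cap\{r_J=\alpha\}$. By Hoeffding's inequality, w.h.p. all their frequencies in the second half are within $(\ln G)^2/\sqrt N$ of their probabilities. Expanding the products gives $|\widehat M_t-M_t|\le\tau$, simultaneously for all arguments and all $t$.

For a read of the window $v$,
$$\mathbb E\bigl(\mathbf 1[r_j=\alpha_j]-s/3\bigr)=\sigma(s)\mathbf 1[v_j=\alpha_j],\tag{8}$$
and $E_{w,I}$ is independent of the coordinates in $I$. Hence every $M_s$ is nonnegative, so $\hat s_3\ge s$. Also, every $M_{\hat s_3}$ is at least $-2\tau$. Put $\Delta=(\hat s_3-s)/3$.

Take $w,S,i$ from Lemma 1, put $I=S\cup\{i\}$, and pick a letter $\alpha\ne w_i$. For a fresh read, consider
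$$Y=\mathbb E\Bigl[\mathbf 1_{E_{w,I}}\bigl(\mathbf 1[r_i=\alpha]-\hat s_3/3\bigr)\prod_{j\in S}\bigl(\mathbf 1[r_j=w_j]-s/3\bigr)\Bigr].$$
Writing $-s/3=-\hat s_3/3+\Delta$ and expanding gives $Y\ge-2\tau(1+\Delta)^{|S|}\ge-2^{d+1}\tau$.

Let $g(v)$ be the probability of $E_{w,I}$ for a read of $v$. By (3), $g(w)\ge1/2$, and $g(v)\le1/N$ for far $v$. By Lemma 1, every window with $v_S=w_S$ and $v_i=\alpha$ is far. So (8) gives
$$Y=\sigma(s)^{|S|}\sum_{v:\ v_S=w_S}\frac{f_v}Gg(v)\bigl(\sigma(s)\mathbf 1[v_i=\alpha]-\Delta\bigr)\le\sigma(s)^{|S|}\Bigl(\frac1N-\frac\Delta{2G}\Bigr).$$
Therefore $\Delta\le2G(1/N+2\cdot6^d\tau)$. This is $G^{1+o(1)}/\sqrt N$ because $d=o(\ln G)$. ∎

## V. Lower Bounds

Fix any nominal error rate $s_*\in(0,1/2)$. For small $\delta>0$ put
$$s_\delta=s_*\oplus3\delta,\qquad\theta=1-4\delta,$$
so that $s_\delta-s_*=\Theta(\delta)$. For $u\in[0,1/4]$, let $\nu_u$ give probability $u$ to each of $\mathrm C,\mathrm G,\mathrm T$ and the rest to $\mathrm A$. Let $q_u$ be the law of such a letter after errors of rate $s_*$. After errors of rate $s_\delta$, its law is $q_{\delta+\theta u}$. The string $z$ will always have $G$ i.i.d. letters of law $\nu_\delta$.

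### A. Low and Moderate Coverage

Take $x=\mathrm A^G$ and $s=s_*$, and compare
$$H_0:\ p=0,\ s'=s_\delta\qquad\text{with}\qquad H_1:\ p=3\delta,\ s'=s_*.$$
The reads of $x$ carry no information. Under $H_0$ the reads of $y$ are i.i.d. with law $Q=q_\delta^{\otimes L}$. Under $H_1$ they are reads of $z$ with error rate $s_*$. If these two read sets are close in total variation, then both $\mathcal E_p$ and $\mathcal E_s$ are $\Omega(\delta)$.

**Theorem 3.** *Assume (1). For a small enough constant $\eta>0$ and large $G$, the distance between $H_0$ and $H_1$ is less than $1/2$ in each of these cases:*

- *(a) $N^2L/G\to0$ and $\delta=\eta$;*
- *(b) $c\le G^{-\epsilon}$ and $\delta=\eta\sqrt{\ln G/L}$;*
- *(c) $c\le L/\ln G$ and $\delta=\eta\ln G/L$.*

*Proof of (a).* W.h.p. no two reads of $z$ overlap. Given such positions, they are i.i.d. with law $Q$.

*Proof of (b).* For a layout $u$ and a set $I$ of reads, let $\Lambda_{u,I}$ be the density of those reads with respect to $Q^{\otimes I}$, given $u$ and averaged over $z$. We omit $I$ when it contains all reads. Call $u$ *shallow* if no position is covered more than $R=\lceil1/\epsilon\rceil$ times. This fails with probability at most $Gc^{R+1}\to0$.

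The density factors over the columns of $u$. In a column of depth $m\le R$, every outcome has probability within $O(\delta)$ of its probability under $q_\delta^{\otimes m}$. Each factor thus has second moment $1+O(\delta^2)$. For shallow $u$,
$$\mathbb E_Q\Lambda_{u,I}^2\le e^{CL\delta^2|I|}=G^{C\eta^2|I|}.$$

Consider $\mathbb E_Q[\Lambda_{u,I}\Lambda_{u',I}]$ for two shallow layouts. If a read in $I$ overlaps no other read of $I$ under $u$, then $\Lambda_{u,I}$ does not depend on it. Integrating it out removes it from $I$ without changing the expectation. The same holds for $u'$. Starting from all reads, we reach a set $I$ with no isolated read under either layout. Cauchy–Schwarz then gives $\mathbb E_Q[\Lambda_u\Lambda_{u'}]\le G^{C\eta^2|I|}$.

A graph on $n$ vertices with no isolated vertex has a dominating set of size at most $n/2$. So a given set of $n$ reads has no isolated read under a random layout with probability at most $2^n(nL/G)^{n/2}$. For $Z=\mathbb E_u[\mathbf 1_{u\text{ shallow}}\Lambda_u]$ we obtain
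$$\mathbb E_QZ^2\le1+\sum_{n\ge2}\binom Nn4^n\Bigl(\frac{nL}G\Bigr)^nG^{C\eta^2n}\le1+\sum_{n\ge2}\bigl(4ec\,G^{C\eta^2}\bigr)^n.$$
This tends to $1$ if $C\eta^2<\epsilon$, and (5) applies.

*Proof of (c).* Let $\lambda_\alpha$ be the density, with respect to $q_\delta$, of the letter $\alpha$ after errors of rate $s_*$. Define
$$k_1(\alpha,\alpha')=\mathbb E_{q_\delta}[\lambda_\alpha\lambda_{\alpha'}],\qquad k_2(\alpha,\alpha')=\mathbb E_{\omega\sim\nu_\delta}[k_1(\omega,\alpha)k_1(\omega,\alpha')].$$
Averaging either kernel over one argument with law $\nu_\delta$ gives $1$. Since $k_1(\mathrm A,\mathrm A)=1+O(\delta^2)$ and $k_1\le C$, we have $\mathbb Ek_1(\alpha,\alpha)=1+O(\delta)$ for $\alpha\sim\nu_\delta$. Cauchy–Schwarz gives
$$(k_1(\omega,\alpha)-1)^2\le(k_1(\omega,\omega)-1)(k_1(\alpha,\alpha)-1),$$
so $\mathbb Ek_2(\alpha,\alpha)=1+O(\delta^2)$.

Work in $L^2(Q)$, and put
$$\Lambda_w=\bigotimes_i\lambda_{w_i},\qquad F_z=\frac1G\sum_u\Lambda_{z^u},\qquad h_z(w)=\langle\Lambda_w,F_z-1\rangle.$$
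Thus $F_z$ is the density of one read of $z$. For $w\sim\nu_\delta^{\otimes L}$ we have $\mathbb E_wh_z(w)=0$.

If $u\ne u'$, the pairs $\{u+i,u'+i\}$, $0\le i<L$, form a forest. Averaging over its leaves one at a time shows that $\mathbb E\prod_ik_j(z_{u+i},z_{u'+i})=1$ for $j=1,2$. Only the terms $u=u'$ therefore contribute to the following two expectations. As $L\delta^2\to0$,
$$\mathbb E_z\|F_z-1\|^2\le G^{C\eta-1},\qquad\mathbb E_z\mathbb E_wh_z(w)^2\le CL\delta^2/G.$$

Choose $\zeta$ so that $\|\Lambda_w\|^2\le G^{1/4}$ whenever $w$ has at most $\zeta\ln G$ letters other than $\mathrm A$. Call $z$ *good* if all its windows are of this kind and
$$\|F_z-1\|^2\le G^{-1/2},\qquad\mathbb E_wh_z(w)^2\le CL\delta^2/(\eta G).$$
By (4) and Markov's inequality, $z$ is good with probability at least $1-\eta-o(1)$.

Fix a good $z'$ and put $\tilde h=\min\{h_{z'},1/(2c)\}$. For good $z$ we have $|h_{z'}(z^u)|\le G^{-1/8}\le1/(2c)$, and so
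$$\langle F_z,F_{z'}\rangle^N=\Bigl(1+\frac1G\sum_uh_{z'}(z^u)\Bigr)^N\le\exp\Bigl(\frac NG\sum_u\tilde h(z^u)\Bigr).$$
Colour the windows with $2L$ colours so that windows of one colour are disjoint. Apply Hölder's inequality across colours and independence within them. Since $\mathbb E_w\tilde h\le0$ and $e^t\le1+t+t^2$ for $t\le1$, the expectation of the right side over all $z$ is at most
$$\bigl(\mathbb E_we^{2c\tilde h(w)}\bigr)^{G/(2L)}\le\exp\Bigl(\frac{2c^2G}L\mathbb E_wh_{z'}^2\Bigr)\le e^{Cc^2\delta^2/\eta}\le e^{C\eta}.$$
Now apply (5) to $Z=\mathbb E_z[\mathbf 1_{z\text{ good}}F_z^{\otimes N}]$. ∎

### B. A Plateau for the Error Rate

At higher coverage, the random fluctuations in the substring counts of $z$ become visible. We replace $z$ by strings whose fluctuations are matched under the two hypotheses.

**Theorem 4.** *Assume (1). If $N\le G^{2-\epsilon}$, then $\mathcal E_s=\Omega(\ln G/L)$.*

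*Proof.* Put
$$\delta=\frac{\eta\ln G}L,\quad R=\lceil4/\epsilon\rceil,\quad J=\lceil\zeta\ln G\rceil,\quad K=(4R)^J,\quad G_0=\lfloor G/K\rfloor.$$

*Step 1: one site.* Let $\ell_0,\dots,\ell_R$ be the Lagrange polynomials of the nodes $u_k=k/(4R)$, $0\le k\le R$. Let $C_0$ bound their derivatives on $[0,1/4]$. Let $U$ take each nonzero node with probability $C_0\delta$, and be $0$ otherwise. Define $U'$ by
$$\Pr(U'=u_k)=\mathbb E\,\ell_k(\delta+\theta U).$$
Since $|\delta+\theta U-U|\le\delta$, this differs from $\Pr(U=u_k)$ by at most $C_0\delta$. It is therefore a probability distribution, with $\Pr(U'\ne0)=O(\delta)$. By interpolation, $U'$ and $\delta+\theta U$ have the same first $R$ moments.

*Step 2: the strings.* A *profile* is a circular sequence $(U_j)$ of $G_0$ nodes. Call it *light* if any $L$ consecutive entries include at most $J$ nonzero ones. For a light profile, form a directed multigraph with
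$$K\prod_{i=1}^L\nu_{U_{j+i}}(w_i)$$
edges from $(j,w_1\cdots w_{L-1})$ to $(j+1,w_2\cdots w_L)$, for each $j\in\mathbb Z_{G_0}$ and $w\in\Sigma^L$. These multiplicities are integers, and in-degrees equal out-degrees. Appending $\mathrm A$'s leads from any non-isolated vertex to the all-$\mathrm A$ cycle. So there is an Eulerian circuit. It spells a circular string of length $KG_0$ with one window for each edge. Insert the remaining $G-KG_0<K$ letters as $\mathrm A$'s inside a run of $L$ $\mathrm A$'s. This adds only all-$\mathrm A$ windows.

Under $H_0$, use a profile of i.i.d. copies of $U$ and error rate $s_\delta$, and put $V_j=\delta+\theta U_j$. Under $H_1$, use i.i.d. copies of $U'$ and error rate $s_*$, and put $V_j=U'_j$. By (4), both profiles are light w.h.p. (otherwise use any string). Apart from the inserted letters, a read has law
$$P_V=\frac1{G_0}\sum_j\bigotimes_{i=1}^Lq_{V_{j+i}}.$$
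We have $q_u/q_0=e^{O(u)}$, and the $V_j$ in a window of a light profile sum to $O(J)$. So each product is pointwise within a factor $e^{CJ}$ of $q_0^{\otimes L}$. The inserted letters thus change the read law by a factor $1+O(Ke^{CJ}/G)$. For small $\zeta$ this is $1+o(N^{-1/2})$, so they can be ignored.

*Step 3: replacing one site at a time.* It remains to compare the two mixtures $\mathbb E\,P_V^{\otimes N}$. Change the law of the $V_j$ from $H_0$ to $H_1$, one site at a time. At site $j$, condition on all other sites. Their nodes, with $0$ at site $j$, form a light profile except with probability $G^{-2}$.

The law $P_V$ is affine in $V_j$, say $P_V=P+V_jD$, where $D$ has total mass zero. Only $L$ of the $G_0$ products involve site $j$. Hence, for small $\zeta$,
$$\tau:=\sqrt N\max|D/P|\le\sqrt N\,Le^{CJ}/G_0\le G^{-\epsilon/4}.$$
The density of $(P+vD)^{\otimes N}$ with respect to $P^{\otimes N}$ is $\sum_kv^ke_k$. Here $e_k$ is the $k$-th elementary symmetric polynomial in the values of $D/P$ at the $N$ reads. These values are independent and centred, so
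$$\mathbb E\,e_k^2\le\binom Nk\max|D/P|^{2k}\le\tau^{2k}.$$
The terms with $k\le R$ agree under the two laws of $V_j$, by Step 1. One replacement therefore costs at most $2\tau^{R+1}+G^{-2}$ in total variation. All of them together cost at most $G(2\tau^{R+1}+G^{-2})\to0$. ∎

*Remark.* The hard strings can be taken close to any tandem repeat whose period $T$ divides $G$ and satisfies $NT^2\le G^{2-\epsilon}$. Identify $\Sigma$ with $\mathbb Z_4$, with $\mathrm A=0$. Round $G_0$ down to a multiple of $T$, and add the repeat letterwise to the strings above. Reveal each read's position modulo $T$, so that the repeat can be subtracted again. The proof then applies to the labelled reads, with the insertion error and $\max|D/P|$ multiplied by $O(T)$.

### C. Very High Coverage

Theorem 4 does not transfer directly to $p$, because $y$ could reveal the long-range structure of $x$. The next construction works even if $y$ is observed in full. Fix any $p_*\in(0,1/2)$.

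**Theorem 5.** *Assume (1), fix $b\in(0,1/2)$, and let $N\le G^{2+2b-\epsilon}$. There are $\delta\sim G^{-b}$ and random strings $x_0,x_1$, each with a fraction $1-o(1)$ of $\mathrm A$'s, such that under*
$$H_0:\ (x,p,s)=(x_0,\ p_*\oplus3\delta,\ s_\delta),\qquad H_1:\ (x,p,s)=(x_1,\ p_*,\ s_*),$$
*the joint laws of $y$ and the reads of $x$ have total variation distance $o(1)$. Hence $\mathcal E_p$ and $\mathcal E_s$ are $\Omega(G^{-b})$.*

A *pattern* $\pi$ is a nonempty set $S\subseteq\{1,\dots,L\}$ with a labelling $\alpha\in\{\mathrm C,\mathrm G,\mathrm T\}^S$. Translates are identified, and the size of $\pi$ is $|\pi|=|S|$. Let $n_x(\pi)$ count its occurrences in $x$, with no constraint on letters outside $S$. Occurrences inside another pattern are counted in the same way.

**Lemma 2.** *Let $g(\pi)\ge0$ be integers that vanish for $|\pi|>t$ and satisfy $g(\pi)\ge6Lg(\pi')$ whenever $|\pi'|=|\pi|+1$. Then some list of at most $\sum_{|\pi|=1}g(\pi)$ patterns, each of size at most $t$, contains in total exactly $g(\pi)$ occurrences of every $\pi$.*

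*Proof.* Work downwards in size. Suppose the list contains only patterns of size greater than $j$, and all counts of those sizes are correct. An occurrence in the list of a pattern $\pi$ of size $j$ extends to an occurrence of one of its at most $6L$ one-letter extensions. So $\pi$ occurs at most $g(\pi)$ times so far. Add the missing copies of $\pi$. This changes no other count of size at least $j$. The length of the final list is at most its total number of letters. ∎

*Proof of Theorem 5.*

*Step 1: nearly integral counts.* Choose $\kappa$ with $\max\{b,(1-b)/2\}<\kappa<1/2$. Choose a fixed integer $t>1/b$ so large that $B=G^{(\kappa-b)/(t-2)}\le G^{b/2}$. Start with $\delta=G^{-b}$ and
$$n_0=G,\qquad n_j=\lceil G^bB^{t-1-j}\rceil\ \ (1\le j<t),\qquad n_j=0\ \ (j\ge t).$$
Define
$$m_j=\sum_{i=0}^j\binom ji\delta^{j-i}\theta^in_i.\tag{9}$$
Step 4 will show that extra sequencing noise makes pattern counts $n_j$ look like counts $m_j$. We adjust the parameters so that $m_1,\dots,m_t$ are all within $O(\delta)$ of integers.

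For $j=t,t-1,\dots,2$ in turn, increase $n_{j-1}$ in unit steps. Each step raises $m_j$ by $j\delta\theta^{j-1}\in[\delta,t\delta]$. After at most $\lceil1/\delta\rceil$ steps, $m_j$ is within $t\delta$ of an integer. Meanwhile each $m_k$ with $j<k\le t$ moves by $O(\delta)$, and $n_{j-1}$ at most doubles.

Then increase $\delta$ by at most $2/G$ to make $m_1=n_1+(G-4n_1)\delta$ an integer. For $2\le j\le t$ we have $\partial m_j/\partial\delta=O(G\delta+n_1)=O(G\delta)$, since $n_1=\Theta(G^\kappa)$. So these $m_j$ again move by $O(\delta)$.

Let $n'_j$ be the integer nearest to $m_j$ for $j\le t$, and let $n'_j=0$ for $j>t$. Since $\delta B\to0$, and $n_i=O(\delta^{i-t})$ for $0\le i<t$,
$$m_j=G\delta^j+(1+o(1))n_j\ \ (1\le j<t),\qquad m_j=O(2^j\delta^{j-t})\ \ (j\ge t).\tag{10}$$

*Step 2: the strings.* Mark $\lfloor G/(3L)\rfloor$ disjoint arcs of length $3L$ on the circle. To *plant* a list in a string, write its patterns into the middle thirds of distinct all-$\mathrm A$ arcs chosen uniformly at random. This increases each pattern count by exactly its count in the list.

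Apply Lemma 2 with $g(\pi)=n_{|\pi|}$, which is allowed because $B/L\to\infty$. Plant the list in $\mathrm A^G$ to obtain $x_0$.

For $x_1$, start from the i.i.d. string $z$. Since $G(3L\delta)^t\to0$, w.h.p. it contains no pattern of size $t$ or more. For $|\pi|=j<t$, the count $n_z(\pi)$ has mean $G\delta^j$ and variance at most $2LG\delta^j$. The bound $B\le G^{b/2}$ gives
$$n_j=\Omega\bigl(G^{\kappa-(1-b)/2}\sqrt{G\delta^j}\bigr).$$
There are only $L^{O(1)}=G^{o(1)}$ such patterns. By Chebyshev's inequality, w.h.p. all of them satisfy $n_z(\pi)=G\delta^j+o(n_j)$. Condition on these events, which changes the law of $z$ by $o(1)$.

Put $g(\pi)=n'_{|\pi|}-n_z(\pi)$. By (10), this equals $(1+o(1))n_j$ at sizes $j<t$. It is nonnegative and bounded at size $t$, and zero beyond. So Lemma 2 applies. Plant the list in $z$ to obtain $x_1$.

Both lists have length $O(G^\kappa)$, and both background strings have at least $G/(4L)$ all-$\mathrm A$ arcs. For every outcome of the planting,
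$$n_{x_0}(\pi)=n_{|\pi|},\qquad n_{x_1}(\pi)=n'_{|\pi|}.\tag{11}$$

*Step 3: the planting is invisible in $y$.* Fix a background string with $M$ all-$\mathrm A$ arcs and a list of length $k$. Compare the laws of $y$ with and without planting. The second moment of the likelihood ratio is an average, over two independent plantings, of a product over arcs. An arc contributes $1$ unless both plantings use it, and at most $C=(3/p_*)^t$ if they do. The number $X$ of shared arcs satisfies $\mathbb E\binom Xr\le\binom kr(k/M)^r$. So the second moment is at most
$$\mathbb E\,C^X\le e^{Ck^2/M}=\exp\bigl(O(LG^{2\kappa-1})\bigr)\to1.$$
Mutating $\mathrm A^G$ at rate $p_*\oplus3\delta$ gives the same law as mutating $z$ at rate $p_*$. The laws of $y$ under $H_0$ and $H_1$ therefore differ by $o(1)$.

*Step 4: the reads of $x$.* Let $P_0$ and $P_1$ be the laws of one read. For $|S|=j$ and $\alpha\in\{\mathrm C,\mathrm G,\mathrm T\}^S$, put
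$$\psi_{S,\alpha}(r)=\prod_{i\in S}\bigl(\mathbf 1[r_i=\alpha_i]-s_*/3\bigr).$$
Given the window $v$, the $i$-th factor has mean $\sigma(s_*)(\delta+\theta\mathbf 1[v_i=\alpha_i])$ under $H_0$, and $\sigma(s_*)\mathbf 1[v_i=\alpha_i]$ under $H_1$. By (9) and (11),
$$\mathbb E_{P_0}\psi_{S,\alpha}=\sigma(s_*)^jm_j/G,\qquad\mathbb E_{P_1}\psi_{S,\alpha}=\sigma(s_*)^jn'_j/G.$$
The three possible factors at a coordinate form a basis of the mean-zero functions in $L^2(q_0)$. So these moments determine $P_0$ and $P_1$. Neither law depends on the random choices in Step 2, and hence the reads of $x$ are independent of $y$.

Let $Q=q_0^{\otimes L}$. Changing to an orthonormal product basis and using Parseval's identity gives
$$\sum_r\frac{(P_0(r)-P_1(r))^2}{Q(r)}\le\sum_{j\ge1}(CL)^j\frac{(m_j-n'_j)^2}{G^2}\le\frac{L^{O(1)}\delta^2}{G^2}.$$
The last step uses Step 1 for $j\le t$ and (10) for $j>t$. Most windows of $x_1$ are all-$\mathrm A$, so $P_1\ge Q/2$. Hence $\chi^2(P_0\|P_1)\le G^{-2-2b+o(1)}=o(1/N)$.

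With Step 3, this proves the claim about the joint laws. Taking $s'=s_*$ under both hypotheses gives the bounds on $\mathcal E_p$ and $\mathcal E_s$. ∎

### D. Proof of Theorem 1

The upper bounds in (a), and in (e) for $a\le2$, are trivial. The others follow from Theorem 2 and (7).

Theorem 3 gives the lower bounds in (a)–(c), and Theorem 4 gives the one in (d). For (e) with $a<3$, apply Theorem 5 and let $b$ decrease to $\beta(a)$. For $a\ge3$, take $x=\mathrm A^G$ and compare $p=1/4$ with $p=1/4+\eta/\sqrt G$. The two laws of $y$ have $\chi^2$-divergence $O(\eta^2)$, so $\mathcal E_p=\Omega(G^{-1/2})$. ∎

## VI. Conclusion and Future Work

The guarantee for the $1$-mer estimator of [1] depends on the two read sets sharing their error rate. Without that assumption, and for read lengths satisfying (1), no estimator has worst-case error polynomially small in $G$ with at most $G^2$ reads. The accuracy $G^{-1/2+o(1)}$ returns at $G^3$ reads. The error rate required by the large-$k$ estimator of [1] can be learned for every genome to within $O(\ln G/L)$ at coverage $24\ln L$. Raising the coverage to $G^{1-\epsilon}$ improves this by at most a constant factor in the worst case.

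Several questions remain. For $p$, between coverage $L/\ln G$ and $G^2$ reads, we have determined only the exponent of $G$ in the error; we expect the plateau of Theorem 4 to hold there too. Our hard strings are highly repetitive, and genomes with a substantial non-repetitive part should allow better rates. The estimators $\hat s_2$ and $\hat s_3$ use exhaustive search and knowledge of $G$, so efficient versions are needed for practice. Read lengths outside (1), and insertions and deletions, are not covered.
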